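\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\def\R{{\mathbb R}}
\def\bE{{\mathbf E}}
\def\eps{{\varepsilon}}
\def\mW{{\mathcal W}}
\def\mH{{\mathcal H}}
\def\mR{{\mathcal R}}
\def\mU{{\mathcal U}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sq}{sq}

\title{Deep Neural Networks Express Optimal Transport Maps\\ in Quasi-Polynomial Size without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a neural network must be to express the optimal transport map from Gaussian noise to a distribution $\pi$ on $\R^d$. We assume that the score $\nabla\log\pi$ is $L$-Lipschitz and that the Brenier potential is smooth and strongly convex with condition number $\kappa$. The target need not be log-concave and may have exponentially many modes. We prove that if a ReLU network of size $m$ approximates the score in $L^2(\pi)$ to inverse polynomial accuracy, then the Brenier map is within $\eps$ in $L^2$ of the gradient of a ReLU network of size $m\Lambda^{O(\kappa\log\Lambda)}$, where $\Lambda=2\kappa Ld/\eps$. The inverse Brenier map has networks of the same size. Conversely, a network for the inverse map yields one for the score with polynomial overhead. For fixed $\kappa$, the score and the inverse Brenier map therefore have the same network complexity up to a quasi-polynomial factor. The construction also computes the $2$-Wasserstein distance to the Gaussian in quasi-polynomial time. The proof rewrites the Monge--Amp\`ere equation as a dimension-free contraction that can be evaluated along Langevin paths of $\pi$.
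\end{abstract}

\section{Introduction}

A generative model represents a distribution $\pi$ on $\R^d$ as the image of noise under a map. Among all such maps, the Brenier map \cite{brenier} is singled out: it moves mass the least in mean square, and it is the gradient of a convex potential. Lu and Lu \cite{lulu} used this structure to prove that gradients of ReLU networks are universal generators, and several practical models learn the potential directly \cite{makkuva,huang}. In Wasserstein distance, the networks of \cite{lulu} have size exponential in $d$. An exponential size cannot be avoided for all targets, because there are too many of them. The real question is which targets have small optimal transport networks.

If the generator is not required to be optimal, a good criterion is known. Distributions whose score functions are approximated by small networks can be sampled at polynomial cost by Langevin or diffusion dynamics, under suitable assumptions \cite{leelutan,chenchewi}. These dynamics do not produce the Brenier map. That map is determined by the Monge--Amp\`ere equation, which is fully nonlinear and couples all of $\R^d$. It is far from clear that a simple density should give a simple solution. We show that it does, up to a quasi-polynomial factor, whenever the solution is regular.
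\smallskip

\noindent\textbf{Our contributions.} We consider a Gaussian source and any target with a Lipschitz score whose Brenier potential is smooth and strongly convex.
\begin{itemize}
\item We turn a network for the score into a scalar ReLU network whose gradient approximates the Brenier map. The size grows by a quasi-polynomial factor. No convexity of $-\log\pi$ is used, the score network has to be accurate only in $L^2(\pi)$, and the Lipschitz constant of the score may be polynomial in $d$.
\item We prove the same bound for the inverse Brenier map, together with a converse. Within this class, the inverse Brenier map has networks of quasi-polynomial size if and only if the score does.
\item We obtain a randomized quasi-polynomial algorithm for the inverse Brenier map and for the $2$-Wasserstein distance.
\end{itemize}

\noindent\textbf{Related work.} The bounds of \cite{lulu} were improved and extended to low-dimensional noise in \cite{yang,perek}. Approximation of Brenier maps through their H\"older regularity is carried out in \cite{chenliao,drygala}. All these bounds are exponential in the ambient or intrinsic dimension. Lee et al.\ \cite{leege} avoid the exponential by assuming that the generator itself is a composition of Barron functions. Smooth and strongly convex potentials are the standard setting for estimating transport maps \cite{hutter}. With access to samples only, that problem has computational obstructions \cite{divol}. Beigi et al.\ \cite{beigi} ask for transport algorithms whose cost is measured in the dimension. They attain the Knothe--Rosenblatt cost, which in general exceeds the optimal one. We know of no published subexponential bound for the class considered here.

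Our proof borrows several ideas. Unrolling a preconditioned iteration to bound the complexity of the solution of an elliptic equation appears in \cite{chenlulu,marwah}. Freezing the randomness of a nested Monte Carlo scheme to obtain a network appears in \cite{hjkn}. Our fixed point equation is a Peaceman--Rachford splitting \cite{lions}, related to the Eyre--Milton scheme for composites \cite{eyre}. The Sobolev estimate in Proposition~\ref{prop:stein} and its proof by translations are due to Kolesnikov \cite{kolesnikov}. We control $L^2$ score errors by Girsanov's theorem as in \cite{chenchewi}, and our use of shifted grids is close to that of \cite{lushen}.
\smallskip

\noindent\textbf{Notations.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. For a vector field $v$, $\nabla v$ is its Jacobian. The map $\clip_R$ projects every coordinate onto $[-R,R]$. For $f:\R\to\R$ and a square matrix $Q$, we define $f(Q)$ by applying $f$ to the eigenvalues of $(Q+Q^T)/2$. The letter $C$ denotes absolute constants that may change from line to line.

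\begin{definition}
A network is a finite directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $\mathrm{ReLU}(t)=\max(t,0)$. Its size is the number of nodes plus the number of edges.
\end{definition}

Since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, a network of size $m$ can be written as a fully connected feed-forward ReLU network of width at most $2m$ and depth at most $m$.
\smallskip

Section~\ref{sec:main} states the main result. Sections~\ref{sec:ma} and~\ref{sec:pot} present its two ingredients. All proofs are in the appendices.

\section{Problem Description and Main Result}\label{sec:main}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Let $\pi(dy)=e^{-V(y)}dy$ be a probability measure with mean zero and finite second moment, and let $s_\pi=-\nabla V$ be its score. The Brenier map $T=\nabla\varphi$ is the gradient of a convex function with $T_\#\gamma=\pi$. Its inverse $S=T^{-1}$ is the Brenier map from $\pi$ to $\gamma$, and
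\[
\mW_2(\gamma,\pi)=\|T-\mathrm{id}\|_\gamma=\|S-\mathrm{id}\|_\pi .
\]
The map $T$ generates data from noise, while $S$ is the normalizing map learned by convex potential flows \cite{huang}. We ask two questions.

(1) If $s_\pi$ has a small network, do $T$ and $S$ have small networks?

(2) Is a small network for $s_\pi$ also necessary?

\subsection{Main result}

\begin{assumption}[Lipschitz score]\label{as:score}
$V\in C^2(\R^d)$ and $-LI\preceq\nabla^2V\preceq LI$ for some $L\ge1$.
\end{assumption}

\begin{assumption}[Regular transport]\label{as:reg}
$\varphi\in C^3(\R^d)$ and $\kappa^{-1}I\preceq\nabla^2\varphi\preceq I$ for some $\kappa\ge1$.
\end{assumption}

The upper bound $I$ is a normalization, obtained by dilating the target. The essential content of Assumption~\ref{as:reg} is that $T$ is Lipschitz. Indeed, under Assumption~\ref{as:score} the lower bound always holds with $\kappa=\sqrt L$, by Caffarelli's contraction theorem \cite{caffarelli,chewi}. The $C^3$ regularity then follows from interior elliptic theory \cite{cabre}.

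The same contraction theorem shows that every centered target with $I\preceq\nabla^2V\preceq LI$ is covered. The class is much larger than this. It contains, after centering, $(\nabla\varphi)_\#\gamma$ for every $\varphi$ that obeys the Hessian bounds and has $(1+|x|)|\nabla^3\varphi|+|\nabla^4\varphi|\le d^{O(1)}$. In that case $L\le(2\kappa d)^{O(1)}$, as one sees by differentiating \eqref{eq:ma} below. Products of bimodal Gaussian mixtures show that the target may have $2^d$ modes even when $\kappa$ and $L$ are constants.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as:score} and~\ref{as:reg} hold, let $0<\eps<1$, and put $\Lambda=2\kappa Ld/\eps$.

1. Suppose a network $\hat s$ of size $m$ satisfies $\|\hat s-s_\pi\|_\pi\le\Lambda^{-C}$. Then there are networks $u:\R^d\to\R$ and $\hat T,\hat S:\R^d\to\R^d$ of size at most
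\[
m\,\Lambda^{C\kappa\log\Lambda}
\]
such that
\[
\|\nabla u-T\|_\gamma\le\eps,\qquad\|\hat T-T\|_\gamma\le\eps,\qquad\|\hat S-S\|_\pi\le\eps .
\]
In particular, $\mW_2((\nabla u)_\#\gamma,\pi)\le\eps$ and $\|\nabla u-\mathrm{id}\|_\gamma\le\mW_2(\gamma,\pi)+\eps$.

2. Conversely, suppose a network $\hat S$ of size $m$ satisfies $\|\hat S-S\|_\pi\le\Lambda^{-C}$. Then some network $\hat s$ of size at most $m\Lambda^C$ satisfies $\|\hat s-s_\pi\|_\pi\le\eps$.
\end{theorem}

The errors are absolute: they are not divided by $\sqrt d$. If $\kappa$ is bounded and $L$, $m$ and $1/\eps$ are polynomial in $d$, the potential $u$ has size $d^{O(\log d)}$. More generally, take a family of targets with $\kappa$ and $\log L$ polylogarithmic in $d$. Then $S$ has $\eps$-accurate networks of size $\exp(\mathrm{polylog}(d/\eps))$ for all $\eps$ if and only if $s_\pi$ does.

The construction of $\hat S$ uses no information about $\pi$ other than $\hat s$, $\kappa$ and $L$. It is therefore an algorithm.

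\begin{corollary}\label{cor:alg}
Under the same assumptions, suppose we can evaluate a function $\hat s$ with $\|\hat s-s_\pi\|_\pi\le\Lambda^{-C}$. A randomized algorithm produces a map $\hat S$ with $\bE\|\hat S-S\|_\pi^2\le\eps^2$. Constructing and evaluating $\hat S$ takes $\Lambda^{C\kappa\log\Lambda}$ real arithmetic operations, Gaussian draws and calls to $\hat s$. Given also $\Lambda^C$ samples of $\pi$, the same budget yields $\mW_2(\gamma,\pi)$ within $\eps$ with probability at least $2/3$.
\end{corollary}

Some hypothesis beyond Assumption~\ref{as:score} is needed, because an $L^2$ approximation of the score does not determine the weights of well separated modes \cite{koehler}.
\smallskip

\textbf{Proof strategy.} The proof of Theorem~\ref{thm:main} is completed in Appendix~\ref{app:main}. It has two ingredients.

First, we solve for $S$ rather than $T$. In the weak form of the equation for $S$, the nonconvex function $V$ appears only through the reference measure $\pi$. We split this equation into a linear operator of norm at most one and a pointwise matrix function with Lipschitz constant $(\kappa-1)/(\kappa+1)$. The linear operator is an expectation over Langevin paths. One iteration thus multiplies the network size by a polynomial factor, and $O(\kappa\log\Lambda)$ iterations suffice.

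Second, we invert $S$ and integrate the result. The difficulty is that our approximation of $S$ is reliable only at typical points of $\pi$, so every step of the inversion must stay at such points.

\section{Solving the Monge--Amp\`ere Equation along Langevin Paths}\label{sec:ma}

From now on both assumptions are in force. Put $\Gamma=2\kappa Ld$. We write $a\lesssim b$, or $a=O_*(b)$, if $|a|\le\Gamma^Cb$ for an absolute constant $C$. Throughout, $X\sim\gamma$ and $Y\sim\pi$.

Let $H=\nabla S$ and $K=H^{-1}$. These matrices are symmetric, $I\preceq H\preceq\kappa I$, and $\nabla T=K\circ T$. The Monge--Amp\`ere equation reads
\begin{equation}\label{eq:ma}
V=\tfrac12|S|^2-\log\det H+\mathrm{const}.
\end{equation}
We start with its weak form and a regularity estimate.

\begin{proposition}[Weak form]\label{prop:stein}
Every $C^1$ vector field $v$ with bounded Jacobian satisfies
\begin{equation}\label{eq:stein}
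\int\langle S,v\rangle\,d\pi=\int\langle K,\nabla v\rangle\,d\pi .
\end{equation}
Moreover, for $F\in\{H,K\}$ and $e\in\R^d$,
\begin{equation}\label{eq:sob}
\|F(\cdot+e)-F\|_\pi\le\kappa\sqrt L\,|e|,\qquad\|\nabla F\|_\pi^2\le\kappa^2Ld .
\end{equation}
\end{proposition}

We use the unknowns
\[
A_*=H+\kappa K,\qquad Q_*=H-\kappa K .
\]
They are related pointwise through the function
\[
b(t)=\sqrt{\min\{t^2,(\kappa-1)^2\}+4\kappa}.
\]
They are also related linearly, because \eqref{eq:stein} can be written as
\[
\int\big(\kappa\langle S,v\rangle+\langle\nabla S,\nabla v\rangle\big)\,d\pi=\int\langle A_*,\nabla v\rangle\,d\pi,\qquad\text{and}\qquad Q_*=2\nabla S-A_* .
\]

To discretize the linear relation, consider the stationary reversible diffusion
\[
dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\pi,
\]
with semigroup $P_t$. Fix $0<h<1/2$ and let $\xi=B_h/\sqrt h$. Let $\mH$ be the Hilbert space of square integrable random vectors in $\R^d$ determined by $Y_0$ and $(B_t)_{t\le h}$. For a vector field $v$ and a matrix field $A$ in $L^2(\pi)$, define elements of $\mH$ by
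\[
Dv=\frac{v(Y_h)-v(Y_0)}{\sqrt{2h}},\qquad JA=A(Y_0)\xi .
\]
With stars denoting adjoints, set
\begin{equation}\label{eq:ops}
\mR=(\kappa+D^*D)^{-1}D^*,\qquad\Pi=D\mR,\qquad\mU=2J^*\Pi J-I .
\end{equation}

\begin{proposition}[Contraction]\label{prop:contr}
Let $\rho=(\kappa-1)/(\kappa+1)$.

1. We have $A_*=b(Q_*)$, and $|b(Q)-b(Q')|\le\rho|Q-Q'|$ for all matrices $Q,Q'$.

2. The operators $\mR$, $\Pi$ and $\mU$ have norm at most one.

3. We have $\|\mU A_*-Q_*\|_\pi+\|\mR JA_*-S\|_\pi\lesssim\sqrt h$.
\end{proposition}

Thus $Q\mapsto\mU b(Q)$ is a contraction of $L^2(\pi)$, and $Q_*$ is almost a fixed point. The next proposition performs the linear step with a network.

\begin{proposition}[One step]\label{prop:step}
Let $\hat s$ be a network of size $m$ with $\|\hat s-s_\pi\|_\pi\le h^4$. Let $A:\R^d\to\R^{d\times d}$ be a network of size $m_A$ with $\sup|A|\le3\kappa d$. From $\hat s$, $A$ and independent Gaussian vectors one can construct networks $Q^+$ and $S^+$ of size at most $(\Gamma/h)^C(m+m_A)$. The entries of $Q^+$ lie in $[-\kappa,\kappa]$, and
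\begin{align}
\big(\bE\|Q^+-Q_*\|_\pi^2\big)^{1/2}&\le\|A-A_*\|_\pi+O_*(h^{1/4}),\label{eq:stepQ}\\
\bE\min\{1,|S^+(Y)-S(Y)|\}&\le\|A-A_*\|_\pi+O_*(h^{1/2}).\label{eq:stepS}
\end{align}
\end{proposition}

The coefficient of $\|A-A_*\|_\pi$ in \eqref{eq:stepQ} is exactly one. All dependence on the dimension sits in the additive term, which is why the step can be iterated.

\begin{theorem}\label{thm:S}
Let $\hat s$ be a network of size $m$ with $\|\hat s-s_\pi\|_\pi\le\Lambda^{-C}$. From $\hat s$ and independent Gaussian vectors one can construct networks $\hat S$ and $\hat K$ of size at most $m\Lambda^{C\kappa\log\Lambda}$ such that $\sup|\hat S|\le\Lambda^C$ and
\[
\bE\big[\|\hat S-S\|_\pi^2+\|\hat K-K\|_\pi^2\big]\le\eps^2 .
\]
\end{theorem}

\section{Constructing Potentials via Inversion and Gluing}\label{sec:pot}

It remains to pass from $S$ to $T$ and then to a potential. Both steps have polynomial cost.

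\begin{proposition}[Inversion]\label{prop:inv}
Suppose that networks $\hat S$ and $\hat K$ of size at most $m$ approximate $S$ and $K$ within $\Lambda^{-C}$ in $L^2(\pi)$. Then a network $\hat T$ of size at most $m\Lambda^C$ satisfies $\|\hat T-T\|_\gamma\le\eps$.
\end{proposition}

To solve $S(y)=x$, we rotate an independent Gaussian vector into $x$. Every point of this path is Gaussian, so every point of its image under $T$ has law $\pi$. We follow the image by Newton steps with added noise. The noise is much larger than the error of a Newton step, and this keeps the entire computation close in total variation to one that visits only typical points.

\begin{proposition}[Gluing]\label{prop:glue}
Suppose that a network $\hat T$ of size $m$ satisfies $\|\hat T-T\|_\gamma\le\Lambda^{-C}$. Then a scalar network $u$ of size at most $m\Lambda^C$ satisfies $\|\nabla u-T\|_\gamma\le\eps$.
\end{proposition}

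The potential in \cite{lulu} is a maximum of exponentially many stored affine functions. Ours computes $d+1$ approximate tangent planes of $\varphi$ near its input and takes a penalized maximum of them.

\section{Conclusion}

For targets with a Lipschitz score and a regular Brenier map, expressing optimal transport costs at most a quasi-polynomial factor more than expressing the score. Log-concavity of the target plays no role. Three limitations remain. We do not prove a polynomial bound, and our exponent grows linearly in $\kappa$. The potential $u$ need not be exactly convex. Finally, our converse concerns $S$; we do not know whether an $L^2$ approximation of $T$ alone gives a small score network.

\section*{Broader Impact}

This is a theoretical study. It compares the expressive power of two families of generative models and does not propose a practical training method.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
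\appendix

\section{Auxiliary Estimates}

The map $T$ is $1$-Lipschitz with mean zero, so $\bE|Y|^4\lesssim1$. Since $\nabla V$ is $L$-Lipschitz and has mean zero under $\pi$, we also have $\bE|\nabla V(Y)|^4\lesssim1$. We use the standard Dirichlet form bound \cite{bgl}: if $F\in C^1$ and $F,\nabla F\in L^2(\pi)$, then
\begin{equation}\label{eq:dir}
\|F(Y_t)-F(Y_0)\|^2=2\int\langle F,(I-P_t)F\rangle\,d\pi\le2t\|\nabla F\|_\pi^2 .
\end{equation}

\begin{lemma}[Shifts]\label{lem:shift}
If $Z$ is independent of $Y$, then $\bE|F(Y+Z)|\le(\bE e^{L|Z|^2})^{1/2}\|F\|_\pi$ for every $F\in L^2(\pi)$. The same holds for $\gamma$ with $L=1$.
\end{lemma}
\begin{proof}
For fixed $e$ we have $V(y)+V(y-2e)-2V(y-e)\le L|e|^2$. Hence
\[
\int\frac{\pi(y-e)^2}{\pi(y)}\,dy\le e^{L|e|^2}\int\pi(y-2e)\,dy=e^{L|e|^2}.
\]
Apply the Cauchy--Schwarz inequality for each $e$, and then average over $e=Z$.
\end{proof}

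\begin{lemma}[Clipping]\label{lem:clip}
Let $F,\hat F$ be random vectors in $\R^d$ and let $0<\eta\le1$. If $\bE|F|^4\lesssim1$ and $\bE\min\{1,|\hat F-F|\}\lesssim\eta$, then $\|\clip_R\hat F-F\|\lesssim\eta^{1/4}$ for $R=\eta^{-1/4}$.
\end{lemma}
\begin{proof}
Use $|\clip_R\hat F-\clip_RF|^2\le4dR^2\min\{1,|\hat F-F|\}$ and $|\clip_RF-F|^2\le|F|^4/R^2$.
\end{proof}

Networks compute $\clip_R$ exactly. They also perform arithmetic approximately.

\begin{lemma}[Arithmetic]\label{lem:arith}
Let $R\ge2d$. Each of the following functions is approximated within $1/R$, on inputs with coordinates in $[-R,R]$, by a network of size $R^C$:

(a) a polynomial of degree at most three in at most $R$ variables, with coefficients in $[-R,R]$;

(b) the map $Q\mapsto f(Q)$ on $d\times d$ matrices, where $f$ is $1$-Lipschitz and $|f(0)|\le R$.
\end{lemma}
\begin{proof}
By \cite[Proposition 3]{yarotsky} and rescaling, the product of two numbers in $[-2^n,2^n]$ is computed within $2^{-n}$ by a network of size $O(n)$. This gives (a).

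For (b), the eigenvalues lie in $[-R^2,R^2]$. Jackson's theorem gives a polynomial of degree $R^{O(1)}$ within $R^{-2}$ of $f$ on this interval. Its coefficients are at most $\exp(R^{O(1)})$. Evaluate it on $(Q+Q^T)/2$ by Horner's rule. This takes $R^{O(1)}$ products. All intermediate values and error amplification factors are at most $\exp(R^{O(1)})$, so $n=R^{O(1)}$ suffices.
\end{proof}

\section{Proof of Proposition~\ref{prop:stein}}

Gaussian integration by parts gives $\bE\langle X,v(T(X))\rangle=\bE\tr[\nabla v(T(X))\nabla T(X)]$. With $Y=T(X)$, this is \eqref{eq:stein}.

Write $S_e=S(\cdot+e)$, and similarly for other functions. The function $-\log\det$ is $\kappa^{-2}$-strongly convex on $\{I\preceq H\preceq\kappa I\}$. Therefore \eqref{eq:ma} gives
\[
V_e-V\ge\langle S,S_e-S\rangle-\langle K,H_e-H\rangle+\frac{|H_e-H|^2}{2\kappa^2}.
\]
Integrate against $\pi$. The first two terms on the right cancel, by \eqref{eq:stein} with $v=S_e-S$. The integral of the left side is at most $L|e|^2/2$, because $\int\nabla V\,d\pi=0$. This proves the first bound in \eqref{eq:sob} for $H$. It follows for $K$ from $K_e-K=K_e(H-H_e)K$ and $0\preceq K\preceq I$. Letting $e\to0$ along each coordinate axis and using Fatou's lemma gives the second bound. \qed

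\section{Proof of Proposition~\ref{prop:contr}}

\emph{Part 1.} If $\lambda\in[1,\kappa]$ and $t=\lambda-\kappa/\lambda$, then $|t|\le\kappa-1$ and $(\lambda+\kappa/\lambda)^2=t^2+4\kappa$. Hence $A_*=b(Q_*)$. The Lipschitz constant of the scalar function $b$ is
\[
\max_{|t|\le\kappa-1}\frac{|t|}{\sqrt{t^2+4\kappa}}=\rho .
\]
For symmetric $Q,Q'$ with orthonormal eigenpairs $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$,
\[
|b(Q)-b(Q')|^2=\sum_{i,j}|b(\lambda_i)-b(\lambda_j')|^2\langle e_i,e_j'\rangle^2\le\rho^2|Q-Q'|^2 .
\]
Symmetrization does not increase distances, so the bound holds for all matrices.
\smallskip

\emph{Part 2.} The operator $D$ is bounded, with norm at most $\sqrt{2/h}$. We have
\[
\Pi=DD^*(\kappa+DD^*)^{-1},\qquad\mR^*\mR=DD^*(\kappa+DD^*)^{-2}.
\]
Thus $0\preceq\Pi\preceq I$, and $\mR$ has norm at most one. Since $\xi$ is a standard Gaussian independent of $Y_0$, the map $J$ is an isometry, with adjoint $J^*F=\bE[F\xi^T\mid Y_0]$. Hence $0\preceq J^*\Pi J\preceq I$, and $\mU$ has norm at most one.
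\smallskip

\emph{Part 3.} Let $G=h^{-1/2}\int_0^hK(Y_t)\,dB_t\in\mH$. By It\^o's isometry, \eqref{eq:dir} and \eqref{eq:sob}, we have $\|G-JK\|\lesssim\sqrt h$. It\^o's formula for $S\in C^2$ gives
\[
DS-JH=\frac1{\sqrt h}\int_0^h\big(H(Y_t)-H(Y_0)\big)\,dB_t+\frac1{\sqrt{2h}}\int_0^h(\Delta S-H\nabla V)(Y_t)\,dt .
\]
By the same estimates, both terms have norm $O_*(\sqrt h)$. Therefore
\begin{equation}\label{eq:c1}
\|DS-JH\|+\|DS+\kappa G-JA_*\|\lesssim\sqrt h .
\end{equation}

We next compute $D^*G$. Let $v$ be smooth with compact support. Then $P_tv$ has a bounded Jacobian, and
\[
v(Y_h)=P_hv(Y_0)+\sqrt2\int_0^h\nabla P_{h-t}v(Y_t)\,dB_t .
\]
It\^o's isometry and \eqref{eq:stein} yield
\[
\bE\langle G,Dv\rangle=\frac1h\int_0^h\!\!\int\langle K,\nabla P_tv\rangle\,d\pi\,dt=\frac1h\int_0^h\!\!\int\langle S,P_tv\rangle\,d\pi\,dt .
\]
By symmetry of $P_t$ and density of such $v$, we get $D^*G=\bar S:=h^{-1}\int_0^hP_tS\,dt$. By \eqref{eq:dir}, $\|\bar S-S\|_\pi\lesssim\sqrt h$.

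Now $(\kappa+D^*D)S=D^*(DS+\kappa G)+\kappa(S-\bar S)$. Hence
\begin{align*}
S&=\mR(DS+\kappa G)+\kappa(\kappa+D^*D)^{-1}(S-\bar S),\\
DS&=\Pi(DS+\kappa G)+\kappa\mR^*(S-\bar S).
\end{align*}
With \eqref{eq:c1} and Part 2, this gives $\|S-\mR JA_*\|_\pi\lesssim\sqrt h$ and $\|JH-\Pi JA_*\|\lesssim\sqrt h$. Apply $J^*$ to the last estimate and use $2H-A_*=Q_*$. \qed

\section{Proofs of Proposition~\ref{prop:step} and Theorem~\ref{thm:S}}

\subsection{A path formula for the linear step}

Let $\sup|A|\le3\kappa d$. Put $\zeta=(Y_h-Y_0)/\sqrt{2h}$ and $\bar\zeta=\zeta-\bE[\zeta\mid Y_0]$. The equation for $Y_t$ shows that
\[
\|\bar\zeta-\xi\|\le\|\zeta-\xi\|\lesssim\sqrt h .
\]
Let $\tilde JA=A(Y_0)\zeta$, so that $\|\tilde JA-JA\|\lesssim\sqrt h$. The pair $(Y_0,Y_h)$ is exchangeable. Testing against a vector field therefore gives $D^*D=(I-P_h)/h$ and
\[
D^*\tilde JA(y)=-\frac1{2h}\,\bE\big[(A(Y_0)+A(Y_h))(Y_h-Y_0)\mid Y_0=y\big].
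\]
With $q=1/(1+\kappa h)$ we have $(\kappa+D^*D)^{-1}=h\sum_{n\ge0}q^{n+1}P_h^n$. Writing $y_n=Y_{nh}$, we obtain
\[
\mR\tilde JA(y)=-\frac12\sum_{n\ge0}q^{n+1}\,\bE\big[(A(y_n)+A(y_{n+1}))(y_{n+1}-y_n)\mid y_0=y\big].
\]
Let $v$ be the sum of the first $N=\lceil h^{-2}\rceil$ terms. Since $q^N\le2^{-1/h}$, the remainder has norm $O_*(q^N/h)=O_*(h^2)$. Its image under $D$ has norm $O_*(h^{3/2})$. Consequently
\begin{equation}\label{eq:v}
\|v-\mR JA\|_\pi+\|Dv-\Pi JA\|\lesssim\sqrt h .
\end{equation}

Let $y_1'$ be a copy of $y_1$ that is independent of the path given $y_0$. Define
\[
W=-\frac12\sum_{n=1}^Nq^n\big(A(y_n)+A(y_{n+1})\big)(y_{n+1}-y_n),\qquad Z=\frac{W(y_1-y_1')^T}{2h}.
\]
The Markov property gives $\bE[W\mid y_0,y_1]=v(y_1)$. Hence
\[
\bE[W\mid y_0]=P_hv(y_0),\qquad\bE[Z\mid y_0]=\frac{\mathrm{Cov}(v(y_1),y_1\mid y_0)}{2h}=\bE[(Dv)\bar\zeta^T\mid y_0].
\]
Compare the last expression with $J^*\Pi JA=\bE[(\Pi JA)\xi^T\mid y_0]$. By \eqref{eq:v} and Cauchy--Schwarz, they differ by $O_*(\sqrt h)$ in $L^1(\pi)$. Also, \eqref{eq:v}, Proposition~\ref{prop:contr} and \eqref{eq:dir} give
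\[
\|P_hv-S\|_\pi\le\|v-S\|_\pi+\|P_hS-S\|_\pi\le\|A-A_*\|_\pi+O_*(\sqrt h).
\]

Since $\sum_{n\ge1}q^n\le1/h$, we have $(\bE|W|^4)^{1/4}\lesssim h^{-1}$ and $\|Z\|\lesssim h^{-2}$. Let $\bar W$ and $\bar Z$ be the averages over $M=\lceil h^{-5}\rceil$ copies of $(y_1,\dots,y_{N+1},y_1')$ that are independent given $y_0$. Their conditional fluctuations have norm $O_*(\sqrt h)$. We conclude that
\begin{equation}\label{eq:mc}
\bE\big|2\bar Z-A(y_0)-\mU A(y_0)\big|\lesssim\sqrt h,\qquad\|\bar W-S(y_0)\|\le\|A-A_*\|_\pi+O_*(\sqrt h).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:step}}

We first work with the exact paths. There are $O(h^{-7})$ path points, each with law $\pi$. Outside an event of probability $O_*(h)$, they all have norm at most $h^{-4}$. The entries of $\bar W$ and $\bar Z$ are polynomials of degree at most three in these points and in the values of $A$ there. By Lemma~\ref{lem:arith}(a), a network of size $(\Gamma/h)^Cm_A$ takes the path points as input and returns $\tilde W,\tilde Z$ within $h$ of $\bar W,\bar Z$ outside that event. Put
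\[
Q^+=\clip_\kappa\big(2\tilde Z-A(y_0)\big),\qquad S^+=\tilde W .
\]
The second bound in \eqref{eq:mc} gives \eqref{eq:stepS}.

The matrix $Q^+-\clip_\kappa\mU A(y_0)$ has norm at most $2\kappa d$. By \eqref{eq:mc} its $L^1$ norm is $O_*(\sqrt h)$, so its $L^2$ norm is $O_*(h^{1/4})$. The entries of $Q_*$ lie in $[-\kappa,\kappa]$. Hence Proposition~\ref{prop:contr} gives
\[
\|\clip_\kappa\mU A-Q_*\|_\pi\le\|\mU A-Q_*\|_\pi\le\|A-A_*\|_\pi+O_*(\sqrt h).
\]
This proves \eqref{eq:stepQ} for the exact paths.

Now replace each path by the Euler scheme
\[
y\ \mapsto\ y+h'\hat s(y)+\sqrt{2h'}\,g,\qquad h'=h/\lceil h^{-7}\rceil,
\]
started from $y_0$, with a fresh standard Gaussian $g$ at each step. Consider one step from a common starting point with law $\pi$. By Girsanov's theorem and \eqref{eq:dir}, the expected relative entropy of the exact transition with respect to the Euler transition is at most
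\[
\frac14\,\bE\int_0^{h'}|s_\pi(Y_t)-\hat s(Y_0)|^2\,dt\le\frac{h'}2\big(h^8+2L^2dh'\big)\lesssim h'h^8 .
\]
The exact paths are stationary, and their total duration is $M(N+2)h=O(h^{-6})$. By the chain rule, the relative entropy between the two joint laws of all path points is $O_*(h^2)$. By Pinsker's inequality, their total variation distance is $O_*(h)$.

The quantities $|Q^+-Q_*(y_0)|^2$ and $\min\{1,|S^+-S(y_0)|\}$ are functions of the path points, bounded by $O_*(1)$. Their expectations therefore change by $O_*(h)$, and both estimates persist. Given the Gaussian vectors, the Euler paths are networks in $y_0$ made of $O(h^{-14})$ copies of $\hat s$. This gives the size bound. \qed

\subsection{Proof of Theorem~\ref{thm:S}}

By Lemma~\ref{lem:arith}(b), there is a network $\hat b$ of size $(\Gamma/h)^C$ with $|\hat b(Q)-b(Q)|\le h$ whenever the entries of $Q$ lie in $[-\kappa,\kappa]$. For such $Q$,
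\[
|\hat b(Q)|\le(\kappa+1)\sqrt d+h\le3\kappa d .
\]
Start from $Q_0=0$. Given $Q_k$, put $A_k=\hat b(Q_k)$. Let $Q_{k+1}$ and $S_{k+1}$ be the outputs of Proposition~\ref{prop:step} for $A=A_k$, using fresh Gaussian vectors.

By Proposition~\ref{prop:contr}, $\|A_k-A_*\|_\pi\le\rho\|Q_k-Q_*\|_\pi+h$. Put $e_k=(\bE\|Q_k-Q_*\|_\pi^2)^{1/2}$. Applying \eqref{eq:stepQ} conditionally on $Q_k$, and then Minkowski's inequality, gives
\[
e_{k+1}\le\rho\,e_k+O_*(h^{1/4}),
\]
with a constant independent of $k$. We have $e_0\le\kappa\sqrt d$, $\rho\le e^{-1/\kappa}$ and $1/(1-\rho)\le\kappa$. Thus $e_k\lesssim h^{1/4}$ for $k=\lceil\kappa\log(1/h)\rceil$.

Set $\hat K=(A_k-Q_k)/(2\kappa)$. Its root mean square error is $O_*(h^{1/4})$. Set $\hat S=\clip_RS_{k+1}$ with $R=h^{-1/16}$. By \eqref{eq:stepS} and Lemma~\ref{lem:clip}, its root mean square error is $O_*(h^{1/16})$. Both networks have size at most $m(\Gamma/h)^{C(k+1)}$. Take $h$ to be a sufficiently large fixed power of $1/\Lambda$. \qed

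\section{Proof of Proposition~\ref{prop:inv}}

Let $\vartheta=\arccos0$ and $\tau=\vartheta/n$, where the integer $n$ is so large that $\tau\le1/\Gamma$. Assume that $\hat S$ and $\hat K$ have errors at most $\tau^6$. Let $X_0,X,\xi_0,\dots,\xi_n$ be independent standard Gaussian vectors, and put
\begin{equation}\label{eq:rot}
x(\theta)=X_0\cos\theta+X\sin\theta,\qquad y(\theta)=T(x(\theta)).
\end{equation}
For each $\theta$, the vectors $x(\theta)$ and $\dot x(\theta)$ are independent standard Gaussians, and $y(\theta)\sim\pi$. In this section a subscript $j$ on $x$, $y$ or their derivatives means evaluation at $\theta=j\tau$. Thus $y_n=T(X)$.

Define the ideal chain $w_j=y_j+\tau\xi_j$ and the Newton maps
\[
N_j(w)=w+K(w)\big(x_{j+1}-S(w)\big).
\]

\emph{Step 1: the Newton error is of second order.} We claim that
\begin{equation}\label{eq:newton}
\|N_j(w_j)-y_{j+1}\|\lesssim\tau^2 .
\end{equation}
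Since $x_j=S(y_j)$ and $\dot y_j=K(y_j)\dot x_j$, we have the identity
\begin{align*}
N_j(w_j)-y_{j+1}={}&\tau K(w_j)\int_0^1\big(H(w_j)-H(y_j+t\tau\xi_j)\big)\xi_j\,dt+\tau\big(K(w_j)-K(y_j)\big)\dot x_j\\
&+K(w_j)(x_{j+1}-x_j-\tau\dot x_j)-(y_{j+1}-y_j-\tau\dot y_j).
\end{align*}
The vectors $y_j$, $\xi_j$ and $\dot x_j$ are independent. Conditioning on the last two and using \eqref{eq:sob} shows that the first two terms have norm $O_*(\tau^2)$.

The other two terms are Taylor remainders. We have $\ddot x=-x$ and $\ddot y=\nabla^2T(x)[\dot x,\dot x]-\nabla T(x)x$. Also $\|\nabla^2T\|_\gamma\le\|\nabla K\|_\pi\lesssim1$. By independence of $x$ and $\dot x$, it follows that $\|\ddot x\|+\|\ddot y\|\lesssim1$ for every $\theta$. This proves \eqref{eq:newton}.
\smallskip

\emph{Step 2: the network step is accurate along the ideal chain.} Define $\hat N_j$ by replacing $S,K$ in $N_j$ with $\hat S,\hat K$. Compute the matrix-vector product by Lemma~\ref{lem:arith}(a), within $\tau^3$ when all entries are at most $2/\tau$ in absolute value. Then $|\hat N_j(w)-N_j(w)|\le4\tau^3$ whenever
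\[
|\hat S(w)-S(w)|\le\tau^4,\qquad|\hat K(w)-K(w)|\le\tau^4,\qquad|x_{j+1}-S(w)|\le1/\tau .
\]
We have $\bE e^{L\tau^2|\xi_j|^2}\le2$ and $\|x_{j+1}-S(w_j)\|\lesssim1$. By Lemma~\ref{lem:shift} and Markov's inequality, each of the three conditions fails at $w=w_j$ with probability $O_*(\tau^2)$.

Call a trajectory $(z_0,\dots,z_n)$ good if $|\hat N_j(z_j)-N_j(z_j)|\le4\tau^3$ for all $j<n$. By a union bound, the ideal chain is good with probability $1-O_*(\tau)$.
\smallskip

\emph{Step 3: comparison of chains.} The network runs the chain
\[
\hat w_0=w_0,\qquad\hat w_{j+1}=\hat N_j(\hat w_j)+\tau\xi_{j+1}.
\]
Let $\tilde N_j$ equal $\hat N_j$ where $|\hat N_j-N_j|\le4\tau^3$, and equal $N_j$ elsewhere. Let $\tilde w$ be the same chain with $\tilde N_j$ in place of $\hat N_j$. If $\tilde w$ is good, then $\hat w=\tilde w$.

Given $(X_0,X)$, both $w$ and $\tilde w$ have Gaussian transitions with covariance $\tau^2I$. By the chain rule and \eqref{eq:newton}, the relative entropy of the law of $(X_0,X,w)$ with respect to that of $(X_0,X,\tilde w)$ is
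\[
\sum_{j<n}\frac{\|\tilde N_j(w_j)-y_{j+1}\|^2}{2\tau^2}\lesssim n\tau^2\lesssim\tau .
\]
The two laws are therefore within $O_*(\sqrt\tau)$ in total variation. In particular, $\tilde w$ is good with probability $1-O_*(\sqrt\tau)$. Since $w_n=T(X)+\tau\xi_n$, we get
\[
\bE\min\{1,|\hat w_n-T(X)|\}\lesssim\sqrt\tau .
\]
By Lemma~\ref{lem:clip}, a clipped version of $\hat w_n$ is within $O_*(\tau^{1/8})$ of $T(X)$ in $L^2$.

Fix values of $X_0,\xi_0,\dots,\xi_n$ for which the conditional mean square error is at most its average. Then $w_0$ is a constant and each $x_j$ is affine in $X$. The output is a network in $X$ of size $m\tau^{-C}$. Take $n$ to be a sufficiently large fixed power of $\lceil\Lambda\rceil$. \qed

\section{Proof of Proposition~\ref{prop:glue}}

Normalize $\varphi(0)=0$. Let $0<r\le1/\Gamma$, and suppose that $\|\hat T-T\|_\gamma\le\delta\le r^2$. We choose $r$ and $\delta$ at the end.
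\smallskip

\emph{Step 1: values of the potential.} Use the path \eqref{eq:rot} with $n=\lceil1/\delta\rceil$ steps. Since $0\preceq\nabla^2\varphi\preceq I$ and each $x_j$ has law $\gamma$,
\[
\bE\Big|\varphi(X)-\varphi(X_0)-\sum_{j<n}\langle\hat T(x_j),x_{j+1}-x_j\rangle\Big|\lesssim\delta .
\]
With probability $1-O_*(\delta)$, all factors in the sum have norm at most $1/\delta$. Apply Lemma~\ref{lem:arith}(a) and fix a suitable value of $X_0$. We obtain a network $\hat\varphi$ of size $m\delta^{-C}$ with $\bE\min\{1,|\hat\varphi(X)-\varphi(X)|\}\lesssim\delta$. Thus the set
\[
\mathcal B=\{|\hat\varphi-\varphi|>r^2\}\cup\{|\hat T-T|>r\}
\]
has $\gamma(\mathcal B)\lesssim\delta/r^2$.

Put $R=1/r$ and $\beta=4dR^2$. Since $|T(0)|\le\sqrt d$, both $|\varphi|$ and $|T|$ are at most $\beta$ on $[-2R,2R]^d$. We compose $\hat\varphi$ and $\hat T$ with $\clip_\beta$, which does not increase their errors on this cube.
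\smallskip

\emph{Step 2: the construction.} Let $U$ be uniform on $[0,r]^d$. For $a=0,\dots,d$, consider the grid
\[
U+\frac{ar}{d+1}(1,\dots,1)+r\mathbb Z^d .
\]
Its cells are the cubes of side $r$ centered at the grid points. Let $t_{a,i}(x)$ be the distance from $x$ to the nearest cell wall orthogonal to the $i$th axis. Put $\omega=r/(4(d+1))$. For each $i$, at most one $a$ has $t_{a,i}(x)<2\omega$. So for every $x$ there is an index $a$ with $t_{a,i}(x)\ge2\omega$ for all $i$.

Let $g_a(x)$ round each coordinate to the $a$th grid, with the jumps replaced by linear interpolation within distance $\omega$ of the walls. Let $\sq$ be the piecewise linear interpolant of $z^2$ with mesh at most $r$ on $[-2\beta,2\beta]$. Put $p(z,t)=(\sq(z+t)-\sq(z-t))/4$. For $|z|\le\beta$ and $|t|\le r$ we have $|p(z,t)-zt|\le r^2$, and the slopes of $p(z,\cdot)$ are within $r$ of $z$.

For $x\in[-R,R]^d$ define
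\begin{align*}
\ell_a(x)&=\hat\varphi(g_a(x))+\sum_ip\big(\hat T_i(g_a(x)),\,x_i-g_{a,i}(x)\big),\\
c_a(x)&=\frac{14}\omega\sum_i\Big[dr^2\big(2\omega-t_{a,i}(x)\big)_++\beta\big(\tfrac32\omega-t_{a,i}(x)\big)_+\Big],\\
u(x)&=\max_{0\le a\le d}\big(\ell_a(x)-c_a(x)\big).
\end{align*}
Extend $u$ to $\R^d$ by composing with $\clip_R$. All the univariate functions used here are piecewise linear with at most $r^{-C}$ pieces. Hence $u$ is a network of size $m\delta^{-C}$.
\smallskip

\emph{Step 3: a crude gradient bound.} We always have $|\ell_a|\le3\beta$, and some $c_a$ vanishes. If $t_{a,i}\le\omega$ for some $i$, then $c_a\ge7\beta$, so $a$ does not attain the maximum. Therefore $g_a$ is locally constant for every maximizing index. It follows that
\begin{equation}\label{eq:crude}
|\nabla u|\le r^{-C_1}\quad\text{almost everywhere on }\R^d,
\end{equation}
where $C_1$ is an absolute constant. This bound does not depend on $\delta$ or on the weights of $\hat T$.
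\smallskip

\emph{Step 4: the gradient at typical points.} Suppose that $x\in(-R,R)^d$ and that none of its $d+1$ nearest grid points, one from each grid, lies in $\mathcal B$. For every $a$ with $\min_it_{a,i}(x)>\omega$, Taylor's formula gives
\[
|\ell_a(x)-\varphi(x)|\le3dr^2,\qquad|\nabla\ell_a(x)-T(x)|\lesssim r,
\]
the latter wherever the gradient exists. A maximizing index therefore has $c_a(x)\le6dr^2$. This forces $t_{a,i}(x)>\frac32\omega$ for all $i$. Only the first term in $c_a$ is then active, so $|\nabla c_a(x)|\le14d^{3/2}r^2/\omega\lesssim r$. Hence $|\nabla u(x)-T(x)|\lesssim r$ for almost every such $x$.

For $X\sim\gamma$ independent of $U$, the nearest point of each grid is $X+Z$, where $Z$ is uniform on $[-r/2,r/2]^d$ and independent of $X$. By Lemma~\ref{lem:shift}, it lies in $\mathcal B$ with probability $O_*(\sqrt\delta/r)$. So the hypothesis of this step fails with probability
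\[
\eta\lesssim\sqrt\delta/r+e^{-1/(2r^2)}.
\]
By \eqref{eq:crude} and Cauchy--Schwarz,
\[
\bE\|\nabla u-T\|_\gamma^2\lesssim r^2+r^{-2C_1}\eta+\sqrt\eta .
\]
If $\delta$ is a sufficiently large fixed power of $r$, the right side is $O_*(r^2)$. Fix a suitable $U$, and take $r$ to be a sufficiently large fixed power of $1/\Lambda$. \qed

\section{Proofs of Main Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}}\label{app:main}

\emph{Part 1 of the theorem.} Apply Theorem~\ref{thm:S} with accuracy $\Lambda^{-C}$ for a large absolute constant $C$. Fix Gaussian vectors for which the error is at most its expectation. Proposition~\ref{prop:inv} then gives $\hat T$, to the accuracy required by Proposition~\ref{prop:glue}, and the latter gives $u$. Each step replaces $\Lambda$ by a fixed power of itself, which only changes the constant in the size bound. The last two assertions follow from the coupling $(\nabla u(X),T(X))$ and the triangle inequality.
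\smallskip

\emph{Part 2 of the theorem.} Let $0<\eta\le1/\Gamma$, put $t=\eta^4$, and suppose that $\|\hat S-S\|_\pi\le t^2$. Let $\hat H(y)$ have columns $(\hat S(y+te_i)-\hat S(y))/t$, where $e_1,\dots,e_d$ is the standard basis. By \eqref{eq:sob} and Lemma~\ref{lem:shift},
\[
\bE|\hat H(Y)-H(Y)|\lesssim t .
\]
The function $f(\lambda)=\log\min\{\kappa,\max\{1,\lambda\}\}$ is $1$-Lipschitz, and $\tr f(H)=\log\det H$. The argument in Part 1 of Proposition~\ref{prop:contr} shows that $\tr f$ is $\sqrt d$-Lipschitz on matrices. By \eqref{eq:ma}, the function $\frac12|\hat S|^2-\tr f(\hat H)+\mathrm{const}$ is within $O_*(t)$ of $V$ in $L^1(\pi)$.

Both $|\hat S|$ and $|\hat H|$ are at most $1/t$ with probability $1-O_*(t)$. So Lemma~\ref{lem:arith} gives a network $\hat V$ of size $mt^{-C}$ with $\bE\min\{1,|\hat V(Y)-V(Y)|\}\lesssim t$. The set $\{|\hat V-V|>\eta^2\}$ then has measure $O_*(\eta^2)$. By Lemma~\ref{lem:shift}, all the points $Y,Y+\eta e_1,\dots,Y+\eta e_d$ avoid it with probability $1-O_*(\eta)$. On this event the vector with coordinates
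\[
\frac{\hat V(Y)-\hat V(Y+\eta e_i)}{\eta}
\]
is within $O_*(\eta)$ of $s_\pi(Y)$, by Assumption~\ref{as:score}. Lemma~\ref{lem:clip} turns it into a network with error $O_*(\eta^{1/4})$ in $L^2(\pi)$. Take $\eta$ to be a sufficiently large fixed power of $1/\Lambda$. \qed
\smallskip

\emph{The corollary.} The proof of Theorem~\ref{thm:S} uses $\hat s$ only by evaluating it. We may therefore treat $\hat s$ as an oracle and draw the Gaussian vectors at random. Run the construction with accuracy $\eps/10$. By Markov's inequality, $\|\hat S-S\|_\pi\le\eps/2$ with probability at least $24/25$. In that case $\|\hat S-\mathrm{id}\|_\pi$ is within $\eps/2$ of $\mW_2(\gamma,\pi)$.

Since $|\hat S|\le\Lambda^C$, the variable $|\hat S(Y)-Y|^2$ has variance at most $\Lambda^C$. By Chebyshev's inequality, an average over $\Lambda^C$ samples estimates its mean within $\eps^2/4$ with probability at least $9/10$. The square root of this average is within $\eps$ of $\mW_2(\gamma,\pi)$. \qed

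\end{document}
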